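# Optimal Justifiably Fair Pre-Processing with a Latent Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Data repair methods achieve justifiable fairness by cutting inadmissible attributes out of the decision. This also discards what those attributes reveal about legitimate but unrecorded factors. We determine how much of that signal a fair classifier can keep. Our setting extends the latent-augmented policy of Zheng, Jiang and Tan to any number of attribute blocks, with a latent attribute that has $\tau$ states and generic weights. We prove that every fair classifier has bounded degree along the directions in which the sensitive attribute moves the data. When the blocks are individually weak, approximate fairness on the observed attributes therefore forces approximate fairness *within every latent state*, with the optimal exponent $1/(2\tau-1)$. This leads to ProjPre, a blockwise repair whose Bayes risk asymptotically equals the least risk of any approximately fair classifier. We also find a sharp threshold. With $\sigma$ sensitive groups, a fair classifier can recover the latent attribute from many weak attributes with a common generic table exactly when they have at least $\tau(\sigma-1)+2$ values. Identifiability alone guarantees neither fairness nor usable signal.

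## 1 Introduction

Models trained on historical records tend to inherit their bias. Pre-processing addresses this once, in the database, for all later models. A central criterion for this task is *justifiable fairness* [2]: changing the sensitive attribute must not change the distribution of the decision under any intervention that fixes the admissible attributes.

Established repair methods [2, 3, 4] meet this criterion by making inadmissible attributes irrelevant to the label. Zheng, Jiang and Tan [1] point out the cost. An inadmissible test score may carry evidence about a legitimate trait that was never recorded. Their framework, LatentPre, adds a latent attribute $L$, independent of the sensitive attribute $S$, as a parent of the label and of two blocks of inadmissible attributes. They prove that this model is generically identifiable, fit it, and release a sample with $L$ removed.

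This raises the question of which part of the latent signal a justifiably fair classifier can actually use.

### 1.1 Latent Signal in Inadmissible Attributes

In both examples below, $S,L\in\{0,1\}$ are independent, $\mathbb P[L=0]=2/3$, and the label is $Y=L$. There are $m$ inadmissible attributes, independent given $(L,S)=(l,s)$, and $\theta>0$ is small and fixed.

**Example 1 (Identifiable but unusable).** Each attribute is a bit with mean $\frac12+(2l+s)\theta$. With the bits split into two halves, this distribution already conforms to the LatentPre policy, so an exact maximum-likelihood fit leaves it unchanged.

Write the fraction of ones in a record as $\frac12+x\theta$. For large $m$, the posterior picks the feasible value of $2l+s$ nearest to $x$, up to a small shift of the boundaries. Fix all bits with $x=3/2$. The trained classifier accepts if $s=0$ and rejects if $s=1$, which is the largest possible violation of justifiable fairness.

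Hiding $S$ does not help. The classifier then thresholds $x$ near $3/2$. Fix half of the bits at level $5/2$. Records with $L=1$ are accepted in both groups. Records with $L=0$ have $x\approx5/4$ if $s=0$ and $x\approx7/4$ if $s=1$, so the acceptance rates differ by $2/3$. Without interventions both classifiers are asymptotically perfect and satisfy demographic parity.

The latent-augmented policy therefore does not guarantee fairness: once $L$ is removed, the classifier reads the biased attributes again. Our results show that no other method can do well here. Every classifier that is fair up to $\varepsilon$ beats constant guessing by only $O(\varepsilon^{1/3}+\theta)$, for every $m$.

**Example 2 (Inadmissible but usable).** Each attribute takes values in $\{0,1,2\}$ with law $(\frac13,\frac13,\frac13)+\theta l(-1,0,1)+\theta s(-1,2,-1)$. Replace a value $x$ by a coin with mean $x/2$. Given $(l,s)$, this coin has mean $\frac12+\theta l$. Thresholding the sum of the coins is exactly fair and recovers $L$ as $m\to\infty$. Deleting the attributes would lose everything.

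### 1.2 Contributions

We call a block *$\delta$-weak* if changing $(L,S)$ changes its probabilities by a factor of at most $1+\delta$. The number of blocks is unrestricted, so weak blocks may jointly reveal both $L$ and $S$ almost perfectly. For generic latent weights we prove the following.

1. **Exact rigidity (Theorem 1).** Every fair classifier has degree less than $(\sigma-1)\tau(2\tau-1)$ along biased directions. No weakness assumption is needed.
2. **Fairness within latent states (Theorem 2).** With $\delta$-weak blocks, a classifier that is fair up to $\varepsilon$ is fair given $L$ up to $O(\varepsilon^{1/(2\tau-1)}+\delta)$. Both terms are necessary.
3. **Optimal repair (Theorem 3).** Training on the output of ProjPre gives a classifier that is nearly fair on unmodified data. Conversely, every nearly fair classifier performs on the real data as it does on the repaired data. The repair is thus asymptotically optimal for all bounded losses, against all pre-, in- and post-processing methods.
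4. **Recoverability (Theorem 4).** For weak blocks, we give a necessary and sufficient condition for an exactly fair classifier to recover $L$. It yields the threshold $\tau(\sigma-1)+2$.

**Challenges.** Justifiable fairness constrains only averages over $L$. A classifier could favor one group in one latent state and compensate in another. Ruling this out means controlling arbitrary functions on an exponentially large domain, with errors that do not accumulate over the attributes.

**Technical overview.** Intervening on a random subset of the attributes turns fairness into a family of moment identities. Interpolation isolates the contribution of one latent state from these identities. A partition of unity makes the interpolation stable.

**Roadmap.** Sections 2 and 3 give background and the problem. Section 4 describes ProjPre, and Section 5 proves the theorems. Section 6 establishes tightness, Section 7 discusses earlier work, and Section 8 concludes.

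## 2 Preliminaries

### 2.1 Justifiable Fairness

A classifier may be randomized and has output $O\in\{0,1\}$. Let $\mathcal A$ be the set of admissible attributes.

**Definition 1.** A classifier is *$\varepsilon$-fair* if, for every set $\mathcal K\supseteq\mathcal A$ of non-sensitive features, every assignment $\kappa$ and all $s,s'$,
$$\big|\mathbb P[O=1\mid do(S=s,\mathcal K=\kappa)]-\mathbb P[O=1\mid do(S=s',\mathcal K=\kappa)]\big|\le\varepsilon .$$

The case $\varepsilon=0$ is justifiable fairness [2], and we then say *fair*. A multi-valued classifier is fair if the indicator of each output is. As in [2], the *reasonable classifier* of a training distribution outputs 1 with the conditional probability of $Y=1$ given the features.

### 2.2 Analytic Tools

We use Hoeffding's inequality and the standard bounds
$$\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)\le2\chi^2(p\|q),\qquad \mathrm{TV}(p,q)\le\sqrt{1-e^{-\mathrm{KL}(p\|q)}}.$$

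**Bernstein's inequality.** If a real polynomial $Q$ of degree at most $d$ has $|Q|\le1$ on $[-1,1]$, then $|Q'(t)|\le d/\sqrt{1-t^2}$ for $|t|<1$.

**Zaitsev's theorem** ([6]; see also [7, (1.1)]). Let $\xi_j\in\mathbb R^\tau$ be independent, with $\|\xi_j-\mathbb E\xi_j\|\le b$ almost surely. The Prokhorov distance between $\sum_j\xi_j$ and the Gaussian with the same mean and covariance is at most $C_\tau b(1+|\log b|)$.

By Strassen's coupling theorem, the expectations of an $M$-Lipschitz function with values in $[0,1]$ then differ by at most $M+1$ times this bound.

## 3 Problem Statement

Let $S\in[\sigma]$ be the joint value of the sensitive attributes. Let $L\in[\tau]$ be a latent source with positive weights $\pi_l$, where $\sigma,\tau\ge2$.

The inadmissible attributes form blocks $X_1,\dots,X_m$ with finite domains. An attribute may depend on $L$, $S$, $\mathcal A$, other attributes of its block, and hidden variables private to that block. The binary label $Y$ is a sink that depends on $L$, $\mathcal A$ and the additional attributes $\mathcal W$. Neither $L$ nor the blocks have other children, and $S$ affects $\mathcal W$ only through $\mathcal A$. The policy of [1] is the case $m=2$, when its upstream inadmissible attributes are absent or treated as sensitive.

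The constraints that leave part of $\mathcal W$ free are averages of those that fix it. We can therefore treat each value of $(\mathcal A,\mathcal W)$ separately, and we drop it from the notation.

Let $f(s,x)$ be the acceptance probability of an $\varepsilon$-fair classifier. Fixing every block gives $|f(s,x)-f(1,x)|\le\varepsilon$, so $f(1,\cdot)$ is $3\varepsilon$-fair and uniformly close to $f$. It thus suffices to study classifiers $f(x)$. Our bounds extend to those that read $S$ with a change of constants. We associate with $f$ the multilinear form
$$F(q)=F(q_1,\dots,q_m)=\sum_x f(x)\prod_jq_j(x_j).$$

An intervention $\iota_j$ fixes some, none or all attributes of block $j$. We also allow random mixtures of interventions, independent across blocks, which adds no constraint. Let $p^{\iota_j}_{j,l,s}$ be the resulting law of $X_j$ given $L=l$ and $do(S=s)$. We omit $\iota_j$ when nothing is fixed, and omit $j$ for the tuple over all blocks. Then $f$ is $\varepsilon$-fair exactly when
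$$\Big|\sum_l\pi_l\big(F(p^\iota_{l,s})-F(p^\iota_{l,s'})\big)\Big|\le\varepsilon\qquad\text{for all }\iota,s,s'.\tag{1}$$

Three quantities describe the model.

- The *gap* $\beta$ is the least value of $|\sum_le_l\pi_l|$ over nonzero $e\in\{-1,0,1\}^\tau$. It is positive for all $\pi$ outside finitely many hyperplanes.
- The model is *$\delta$-weak*, for $0<\delta\le1$, if $p^{\iota_j}_{j,l,s}\le(1+\delta)p^{\iota_j}_{j,l',s'}$ entrywise for all indices and interventions.
- It has *floor* $\rho>0$ if every entry of every $p_{j,l,s}$ is at least $\rho$.

For a loss with values in $[0,1]$, let $\mathrm{OPT}(\varepsilon)$ be the least risk of an $\varepsilon$-fair classifier. We want to determine this value and attain it by repairing only the training distribution. We work at the population level, with the mechanisms given.

Throughout, $C_\tau$ depends only on $\tau$, and $C$ only on $\tau,\sigma,\rho$. We write
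$$\eta=(\varepsilon/\beta)^{1/(2\tau-1)}+\delta,\qquad\tilde\delta=\delta\log(e/\delta).$$

## 4 ProjPre

### 4.1 Projected Fairness Policy

A *bias vector* of block $j$ is a difference $p^{\iota_j}_{j,l,s}-p^{\iota_j}_{j,l,s'}$. The *bias space* $D_j$ is the span of all bias vectors. Its elements have entries summing to zero.

The *condition number* $\Lambda\ge1$ is the least number with the following property. For every $j$, each $v\in D_j$ with $\|v\|_1\le\delta$ is a nonnegative combination of bias vectors whose coefficients sum to at most $\Lambda$. In Example 1, $\delta=7\theta$ and $\Lambda=7/2$.

Assume a floor $\rho$, and let $r_j$ be the marginal law of $X_j$. The policy removes all signal that lies along the bias space, using the information projection [8]
$$\bar p_{j,l}=\arg\min\{\mathrm{KL}(q\|r_j):\ q\text{ a probability vector in }p_{j,l,s}+D_j\}.\tag{2}$$
The feasible set does not depend on $s$. It contains a positive vector, so the minimizer is positive. The first-order condition gives
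$$\lambda_{j,l}:=\log(\bar p_{j,l}/r_j)\in D_j^\perp.\tag{3}$$

### 4.2 The Complete Framework

The repaired distribution is
$$\bar{\mathbb P}[s,x,y]=\mathbb P[s]\sum_l\pi_l\,\mathbb P[y\mid l]\prod_j\bar p_{j,l}(x_j).$$

**Algorithm 1 (ProjPre).**

1. Compute $D_j$ for each block, and solve (2) for each latent state.
2. For each record, draw $L\sim\pi$. Then draw each $X_j\sim\bar p_{j,L}$ and $Y\sim\mathbb P[\cdot\mid L]$ independently.
3. Release the records without $L$.

The algorithm solves $m\tau$ convex programs, each the size of one block. When the blocks are single attributes, its inputs are latent class parameters of the kind identified in [1, 5].

The reasonable classifier of $\bar{\mathbb P}$ is
$$\bar\mu(x)=\frac{\sum_l\pi_l\,\mathbb P[Y=1\mid l]\,e^{T_l(x)}}{\sum_l\pi_l\,e^{T_l(x)}},\qquad T_l(x)=\sum_j\lambda_{j,l}(x_j).\tag{4}$$
It is a 1-Lipschitz function of $T\in\mathbb R^\tau$.

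## 5 Analysis

Fix $s\ne s'$ and an intervention for each block. Put $\mathcal C=[\tau]\times\{s,s'\}$ and $n=2\tau$, and write $u_{j,c}=p^{\iota_j}_{j,c}$ for $c\in\mathcal C$. Define weights $w_{(l,s)}=\pi_l$ and $w_{(l,s')}=-\pi_l$, which sum to zero.

Call $B\subseteq\mathcal C$ *separating* if it contains exactly one of $(l,s)$ and $(l,s')$ for some $l$. Its total weight then satisfies $|w(B)|\ge\beta$.

Let $t_j\in[0,1]$, and let $y_j\ge0$ have total mass $1-t_j$. In block $j$, apply $\iota_j$ with probability $t_j$, and fix the whole block to $x_j$ with probability $y_j(x_j)$. By (1),
$$\Big|\sum_{c\in\mathcal C}w_c\,F\big((y_j+t_ju_{j,c})_j\big)\Big|\le\varepsilon.\tag{5}$$

### 5.1 Exact Rigidity

**Theorem 1.** *Let $\beta>0$, let $f$ be fair, and put $d=(\sigma-1)\tau(2\tau-1)$. Then $F(v_1,\dots,v_m)=0$ whenever $v_j\in D_j$ for at least $d$ indices $j$.*

*Consequently, if each $q_j$ is a probability vector and each $v_j\in D_j$ satisfies $|v_j|\le\theta q_j$ entrywise, then*
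$$|F(q+v)-F(q)|\le d\theta.\tag{6}$$

*Proof.* Taking $t_j\in\{0,1\}$ in (5) and using multilinearity gives
$$\sum_{e\in\mathcal C}w_e\,F\big((u_{j,e})_{j\in J},(y_j)_{j\notin J}\big)=0\tag{7}$$
for every set $J$ of blocks and all real vectors $y_j$.

*Step 1: cuts vanish.* Let $B$ be separating. Suppose each pair $(c,c')$ with $c\in B$ and $c'\notin B$ has its own block $j=j(c,c')$, in which the argument of $F$ is $u_{j,c}-u_{j,c'}$. We claim that $F$ vanishes, whatever its other arguments are.

Fix those arguments, and view $F$ as a linear functional on tensors over the chosen blocks. For $e\in\mathcal C$ define
$$G_c(e)=\bigotimes_{c'\notin B}\big(u_{j(c,c'),e}-u_{j(c,c'),c'}\big),\qquad P(e)=\bigotimes_{c\in B}\big(G_c(c)-G_c(e)\big).$$
If $e\in B$, the factor with $c=e$ is zero, so $P(e)=0$. If $e\notin B$, every $G_c(e)$ is zero, so $P(e)=G:=\bigotimes_{c\in B}G_c(c)$.

In each term of the expansion of $P(e)$, every block carries either $u_{j,e}$ or a vector independent of $e$. Hence (7) gives
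$$0=\sum_ew_eF(P(e))=-w(B)F(G),$$
which proves the claim.

*Step 2: long products reduce to cuts.* Each $D_j$ is spanned by the bias vectors with $s'=1$. By multilinearity we may assume that the $d$ given arguments have this form. At least $N=\binom n2$ of them share the same $s$. After renumbering, $v_j=u_{j,(l_j,s)}-u_{j,(l_j,s')}$ for $j\le N$.

We expand these arguments in order. We maintain that, in every term, the processed blocks carry differences $u_{j,c}-u_{j,c'}$ along distinct edges $\{c,c'\}$ of the complete graph on $\mathcal C$.

Consider one term and the next block $j$. If the unused edges connect $(l_j,s)$ to $(l_j,s')$, write $v_j$ as a telescoping sum along such a path. Each new term uses one more edge. Otherwise, let $B$ be the component of $(l_j,s)$ in the graph of unused edges. It is separating and all edges leaving it have been used, so the term vanishes by Step 1.

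A term that survives all $N$ steps uses every edge. It vanishes by Step 1 with $B$ a singleton.

*Step 3: proof of (6).* The polynomial $t\mapsto F(q+tv)$ has degree less than $d$ and takes values in $[0,1]$ for $|t|\le1/\theta$. If $\theta\le1/2$, Bernstein's inequality bounds its derivative on $[0,1]$ by $d\theta/\sqrt3$. If $\theta>1/2$, then (6) is trivial. ∎

### 5.2 Fairness within Latent States

The difference $F(p^\iota_{l,s})-F(p^\iota_{l,s'})$ is the unfairness that an auditor would find in latent state $l$ if $L$ were recorded. Condition (1) bounds only its average over $l$.

**Theorem 2.** *Let $\beta>0$ and let the model be $\delta$-weak. Every $\varepsilon$-fair classifier satisfies*
$$\big|F(p^\iota_{l,s})-F(p^\iota_{l,s'})\big|\le C_\tau\Big((\varepsilon/\beta)^{1/(2\tau-1)}+\delta\Big)\qquad\text{for all }\iota,l,s,s'.$$

Since $Y$ is independent of $(X,S)$ given $L$, the same bound holds for the violation of equalized odds.

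The proof uses two lemmas. Fix $c^+=(l,s)$ and $c^-=(l,s')$. We work with Laurent polynomials in variables $z_c$, $c\in\mathcal C$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Put $M_k=\sum_cw_cz_c^k$.

**Lemma 1.** *For every integer $R\ge1$ there is an identity*
$$z_{c^+}-z_{c^-}=E+\sum_{k=0}^{n-1}\nu_kM_k,\qquad\|E\|\le\frac{C_\tau}R,\quad\|\nu_k\|\le\frac{C_\tau R^{n-2}}\beta,$$
*in which every monomial $z^\alpha$ of $E$ and of the $\nu_k$ has $\|\alpha\|_1\le n^2R$.*

*Proof.* Orient each edge $e=(c,c')$ of the complete graph on $\mathcal C$, and let
$$\chi_e=\frac1R\sum_{i=0}^{R-1}(z_c/z_{c'})^i.$$
Then $\|\chi_e\|=1$. Geometric sums give
$$\|(z_c-z_{c'})\chi_e\|=2/R,\qquad1-\chi_e=(z_c-z_{c'})\psi_e\quad\text{with }\|\psi_e\|\le R,\tag{8}$$
for a Laurent polynomial $\psi_e$. All exponent vectors in $\chi_e$ and $\psi_e$ have $\ell_1$-norm at most $2R$.

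For a graph $H$ on $\mathcal C$, put $\chi_H=\prod_{e\in H}\chi_e\prod_{e\notin H}(1-\chi_e)$. These polynomials sum to 1, and their number depends only on $\tau$. It therefore suffices to decompose each $(z_{c^+}-z_{c^-})\chi_H$.

*Case 1: $H$ connects $c^+$ to $c^-$.* Telescoping along a path and using (8) gives $\|(z_{c^+}-z_{c^-})\chi_H\|\le C_\tau/R$. We put this term into $E$.

*Case 2: it does not.* Let $B$ be the component of $c^+$. It is separating, and no edge of its cut lies in $H$.

Over the field of rational functions, let $Q(t)$ be the polynomial of degree less than $n$ with $Q(z_c)=\mathbf 1[c\in B]$. Write $[U]$ for the divided difference of these values on $U\subseteq\mathcal C$. Order $\mathcal C$ so that $c_1=c^-$ and $c_2=c^+$. Since $[\{c_1\}]=0$, Newton's formula reads
$$Q(t)=\sum_{i=2}^n[\{c_1,\dots,c_i\}]\prod_{h<i}(t-z_{c_h}).$$

If $U$ lies on one side of the cut, then $[U]\in\{0,1\}$. Otherwise, for any $c\in U\cap B$ and $c'\in U\setminus B$,
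$$[U]=\frac{[U\setminus\{c'\}]-[U\setminus\{c\}]}{z_c-z_{c'}}.$$
Each application deletes an endpoint of the edge that it uses, so no edge recurs. For the sets in Newton's formula, start the recursion with $(c^+,c^-)$. Then $(z_{c^+}-z_{c^-})[U]$ is a signed sum of at most $2^n$ products. Each product has at most $n-2$ factors $1/(z_c-z_{c'})$, taken over distinct cut edges.

For every cut edge $e$, the polynomial $\chi_H$ contains the factor $1-\chi_e$. By (8), this factor turns the corresponding reciprocal into $\pm\psi_e$. Hence
$$(z_{c^+}-z_{c^-})\chi_H\,Q(t)=\sum_{k<n}\nu_{H,k}\,t^k$$
for Laurent polynomials with $\|\nu_{H,k}\|\le C_\tau R^{n-2}$. Substituting $t=z_c$ and summing with weights $w_c$ gives
$$w(B)\,(z_{c^+}-z_{c^-})\chi_H=\sum_{k<n}\nu_{H,k}M_k.$$
Now divide by $w(B)$, using $|w(B)|\ge\beta$.

In both cases every exponent vector has norm at most $2R\binom n2+n\le n^2R$. ∎

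**Lemma 2.** *Assume the hypotheses of Theorem 2. Let $t_j\ge0$, and let $q_j$ be probability vectors with $q_j\ge2\tau t_ju_{j,c^-}$. Then*
$$\big|F\big((q_j+t_j(u_{j,c^+}-u_{j,c^-}))_j\big)-F(q)\big|\le C_\tau\eta.$$

*Proof.* For $\alpha\in\mathbb Z^{\mathcal C}$ put
$$q_j(\alpha)=q_j+t_j\sum_c\alpha_c(u_{j,c}-u_{j,c^-}).$$
Define a linear functional on Laurent polynomials by $\Phi(z^\alpha)=F(q(\alpha))$. The quantity to be bounded is $|\Phi(z_{c^+}-z_{c^-})|$.

Weakness gives $|u_{j,c}-u_{j,c^-}|\le\delta u_{j,c^-}$. If $\|\alpha\|_1\le1/\delta$, it follows that $q_j(\alpha)$ is a probability vector with $q_j(\alpha)\ge(n-1)t_ju_{j,c^-}$. Thus $\Phi(z^\alpha)\in[0,1]$.

For such $\alpha$ and $0\le k<n$, the vector $y_j=q_j(\alpha)-kt_ju_{j,c^-}$ is nonnegative with mass $1-kt_j$. Moreover,
$$\Phi(z^\alpha z_c^k)=F\big((y_j+kt_ju_{j,c})_j\big).$$
So (5) gives $|\Phi(z^\alpha M_k)|\le\varepsilon$.

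If $\eta>1/n^2$, the lemma is trivial. Otherwise let $R=\lfloor1/(n^2\eta)\rfloor\ge1$, so that $n^2R\le1/\delta$. Applying $\Phi$ to Lemma 1 yields
$$|\Phi(z_{c^+}-z_{c^-})|\le C_\tau\big(1/R+R^{n-2}\varepsilon/\beta\big).$$
Finally, $1/R\le2n^2\eta$ and $R^{n-2}\varepsilon/\beta\le R^{n-2}\eta^{n-1}\le\eta$. ∎

*Proof of Theorem 2.* Move along the segment from $u_{j,c^-}$ to $u_{j,c^+}$ in $4\tau$ equal steps, simultaneously in all blocks. Every point of the segment is at least $u_{j,c^-}/2$. Lemma 2 therefore applies to each step with $t_j=1/(4\tau)$. ∎

### 5.3 Optimality of the Repair

**Theorem 3.** *Let the model be $\delta$-weak with floor $\rho$ and gap $\beta>0$.*

**(a)** *Let $h:[0,1]\to[0,1]$ be $M$-Lipschitz with $M\ge1$, and let $f=h\circ\bar\mu$. Then for all $\iota,l,s,s'$,*
$$|F(p^\iota_{l,s})-F(p^\iota_{l,s'})|\le CM\tilde\delta,\qquad|F(p_{l,s})-F(\bar p_l)|\le CM\tilde\delta.$$
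*In particular, the reasonable classifier of $\bar{\mathbb P}$ is $C\tilde\delta$-fair on unmodified data.*

**(b)** *Every $\varepsilon$-fair classifier satisfies $|F(p_{l,s})-F(\bar p_l)|\le C\Lambda\eta$ for all $l,s$. For $\varepsilon=0$ the bound improves to $3d\delta/\rho$.*

**(c)** *Fix a loss with values in $[0,1]$, and let $\bar R$ be the unconstrained Bayes risk under $\bar{\mathbb P}$. Then*
$$\mathrm{OPT}(\varepsilon)\ge\bar R-C\Lambda\eta,\qquad\mathrm{OPT}(0)\ge\bar R-C\delta.$$
*Moreover, some classifier $h\circ\bar\mu$ is $C\sqrt{\tilde\delta}$-fair and has true risk at most $\bar R+C\sqrt{\tilde\delta}$.*

Thus, for fixed $\tau,\sigma,\rho,\beta,\Lambda$, we have $\mathrm{OPT}(\varepsilon)=\bar R+o(1)$ whenever $C\sqrt{\tilde\delta}\le\varepsilon\to0$, uniformly in the number of blocks.

*Proof.* Weakness gives $|p_{j,l,s}-r_j|\le\delta r_j$. Hence
$$\mathrm{KL}(\bar p_{j,l}\|r_j)\le\mathrm{KL}(p_{j,l,s}\|r_j)\le\delta^2.$$
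It follows that
$$\|\bar p_{j,l}-r_j\|_1\le\sqrt2\,\delta,\qquad\|\bar p_{j,l}-p_{j,l,s}\|_1\le3\delta.\tag{9}$$

*(a)* We may assume $\delta\le\rho/6$, since otherwise the bounds are trivial. Then (9) gives $|\lambda_{j,l}|\le3\delta/\rho$.

Put $\theta=6\delta/\rho$. Both claims compare two product laws $q,q'$ such that $q_j-q'_j\in D_j$ and each of $q_j,q'_j$ is at most $1+\theta$ times the other.

By (3), each summand of the score $T$ in (4) has the same mean under $q$ and $q'$. The two covariance matrices of $T$ therefore satisfy $\Sigma\preceq(1+\theta)\Sigma'$ and $\Sigma'\preceq(1+\theta)\Sigma$. The corresponding Gaussians have the same mean and support. Diagonalizing their covariances simultaneously shows that their total variation distance is at most $C_\tau\theta$.

The classifier $f$ is an $M$-Lipschitz function of $T$, whose summands have norm at most $C\delta$. By Zaitsev's theorem, replacing $T$ by its Gaussian changes each expectation by at most $CM\tilde\delta$. This proves (a).

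*(b)* Let $v_j=\bar p_{j,l}-p_{j,l,s}\in D_j$. By (9), $|v_j|\le(3\delta/\rho)p_{j,l,s}$, so (6) settles the case $\varepsilon=0$.

In general we may assume $3\Lambda\delta\le\rho/2$, since otherwise the bound is trivial. Write $v_j$ as a nonnegative combination of bias vectors with total coefficient at most $3\Lambda$. Group the terms by the triple $g=(l',s',s'')$, and merge the interventions in each group into one random intervention. This gives
$$v_j=\sum_g a_{j,g}\big(p^{\iota_{j,g}}_{j,l',s'}-p^{\iota_{j,g}}_{j,l',s''}\big),\qquad a_{j,g}\ge0,\quad\sum_ga_{j,g}\le3\Lambda.$$

Starting from $p_{l,s}$, add the groups one after another, each in $N=\lceil12\tau\Lambda/\rho\rceil$ equal steps. The entries of a bias vector are at most $\delta$ in absolute value, so all intermediate probability vectors have entries at least $\rho/2$. The step sizes $t_j=a_{j,g}/N$ satisfy $2\tau t_j\le\rho/2$. Lemma 2 thus applies to each of the at most $\tau\sigma^2N\le C\Lambda$ steps.

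*(c)* Given $(L,S)=(l,s)$, the output and the label are independent, and the label has the same law under $\mathbb P$ and $\bar{\mathbb P}$. The two risks of a classifier therefore differ by at most $\max_{l,s}|F(p_{l,s})-F(\bar p_l)|$. The lower bounds now follow from (b).

For the upper bound, let $\Delta(\mu)$ be the expected loss of rejecting minus that of accepting when $\mathbb P[Y=1]=\mu$. This function is 2-Lipschitz. Let $h$ be $M\Delta/2$ clipped to $[0,1]$. Then $h\circ\bar\mu$ has risk at most $\bar R+2/M$ under $\bar{\mathbb P}$. Apply (a) with $M=\tilde\delta^{-1/2}$. ∎

### 5.4 Recovery under Exact Fairness

The usable signal between two latent states is what remains modulo the bias spaces. Define
$$\gamma_j(l,l')=\min_{v\in D_j}\|p_{j,l,s}-p_{j,l',s}-v\|_1,\qquad\Gamma(l,l')^2=\sum_j\gamma_j(l,l')^2.$$
These quantities do not depend on $s$. Let $\Gamma=\min_{l\ne l'}\Gamma(l,l')$.

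**Theorem 4.** **(a)** *In every model, the blocks admit independent randomized recodings such that every classifier of the recoded record is fair. One such classifier outputs $L$ with error probability at most $\tau\exp(-\Gamma^2/(2\tau^4))$, given any $(l,s)$.*

**(b)** *If the model is $\delta$-weak with floor $\rho$ and $\beta>0$, every fair classifier satisfies*
$$|F(p_{l,s})-F(p_{l',s})|\le\sqrt{1-e^{-\Gamma(l,l')^2/\rho}}+2d\delta/\rho.$$

*Hence, along any sequence of such models with $\delta\to0$ and fixed $\tau,\sigma,\rho$, fair classifiers can recover $L$ with vanishing error given each $(l,s)$ if and only if $\Gamma\to\infty$.*

*Proof.* *(a)* Consider a pair $e=(l,l')$ with $l<l'$. By duality there is $g_{j,e}\in D_j^\perp$ with $\|g_{j,e}\|_\infty\le1$ and $\langle g_{j,e},p_{j,l,s}-p_{j,l',s}\rangle=\gamma_j(e)$.

Recode $x_j$ as $(e_j,\xi_j)$, where $e_j$ is a uniformly random pair and $\xi_j=\pm1$ has mean $g_{j,e_j}(x_j)$. Each output probability, as a function of $x_j$, lies in $D_j^\perp$. Under any intervention, the law of the recoded record given $L$ is therefore independent of $s$. This proves fairness.

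The statistic $\sum_j\gamma_j(e)\xi_j\mathbf 1[e_j=e]$ has means under $l$ and $l'$ that differ by $\Gamma(e)^2/\binom\tau2$. By Hoeffding's inequality, the midpoint test errs with probability at most $\exp(-\Gamma(e)^2/(2\tau^4))$. Output a state that wins all its tests, if there is one, and apply a union bound.

*(b)* We may assume $2\delta\le\rho$. Let $v_j$ attain the minimum defining $\gamma_j(l,l')$. Then $\|v_j\|_1\le2\delta$, so $q_j=p_{j,l,s}-v_j$ is a probability vector. By (6), $|F(q)-F(p_{l,s})|\le2d\delta/\rho$. Also,
$$\sum_j\mathrm{KL}(q_j\|p_{j,l',s})\le\Gamma(l,l')^2/\rho.$$
The total variation bound of Section 2.2 completes the proof. ∎

**Corollary 1 (Domain-size threshold).** *Let $\beta>0$. Let the blocks be single attributes with $k$ values that share a generic table $(p_{l,s})$.*

- *If $k\ge\tau(\sigma-1)+2$, a fair classifier recovers $L$ with error exponentially small in $m$.*
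- *If $k\le\tau(\sigma-1)+1$, every fair classifier is a sum of functions of fewer than $d$ attributes. If the table is also $\delta$-weak, the acceptance probabilities given $(L,S)$ differ by at most $d\delta$, for every $m$.*

*Proof.* The space $D_j$ is spanned by the $\tau(\sigma-1)$ vectors $p_{l,s}-p_{l,1}$ with $s\neq1$. For a generic table, these vectors and any one vector $p_{l,1}-p_{l',1}$ with $l\ne l'$ are in general position in the zero-sum space, which has dimension $k-1$.

In the first case every $\gamma_j(l,l')$ is positive, and Theorem 4(a) applies. In the second case $D_j$ is the whole zero-sum space. Write each point mass as $r_j$ plus a zero-sum vector, and expand $f$ using Theorem 1. The last claim is (6). ∎

The negative half persists when the inadmissible attributes are causally linked.

**Corollary 2.** *Let $\beta>0$, and let the inadmissible attributes be joined by an arbitrary DAG. Suppose that, for each attribute and each value of its inadmissible parents, the bias vectors of its table span the zero-sum space.*

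**(a)** *If this DAG has in-degree at most $\Delta$, every fair classifier is a sum of functions of fewer than $(\Delta+1)d$ attributes.*

**(b)** *Suppose the DAG has $h$ layers, with every edge directed to a later layer. Suppose all the tables are $\delta$-weak, with floor $\rho$ and condition number at most $\Lambda$. Then the acceptance probabilities given $(L,S)$ of an $\varepsilon$-fair classifier differ by $o(1)$ as $\varepsilon,\delta\to0$. The rate depends only on $h,\tau,\sigma,\beta,\rho,\Lambda$.*

*Proof.* *(a)* Greedy coloring in topological order uses at most $\Delta+1$ colors. Any $(\Delta+1)d$ attributes therefore include $d$ pairwise nonadjacent ones. Once all other attributes are fixed, these become separate blocks. By Theorem 1, $F$ vanishes when they carry zero-sum vectors. Now expand as in Corollary 1.

*(b)* Fix the first $h-1$ layers. The last layer is then a block model with $\bar p_{j,l}=r_j$ for all $l$. Let $f'$ be the average of $f$ over this layer under $r$, viewed as a function of the earlier layers. By Theorem 3(b), the average under any $(l,s)$ is uniformly within $C\Lambda\eta$ of $f'$. Hence $f'$ is $(\varepsilon+2C\Lambda\eta)$-fair. Induct on $h$. ∎

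## 6 Tightness

In this section $\sigma=2$.

### 6.1 The Exponent and the Degree

**Proposition 1.** *For every $\pi$ with $\beta>0$ and all $\varepsilon,\delta\in(0,1]$, some $\delta$-weak model has an $\varepsilon$-fair classifier whose unfairness in one latent state is at least $\frac13\varepsilon^{1/(2\tau-1)}$.*

*Proof.* Let $N=2\tau-1$. We first show that any $N$ nonzero heights of alternating sign belong to a step function on $[0,1]$ that is orthogonal to all polynomials of degree at most $N-2$.

A nonzero step function with this orthogonality changes sign at least $N-1$ times. Among the alternating height vectors with positive first entry, the realizable ones form a set with three properties.

- It is nonempty. For any fixed breakpoints, the $N-1$ linear equations have a nonzero solution, which must alternate.
- It is open. The Jacobian in the interior breakpoints is a Vandermonde matrix with columns scaled by the nonzero jumps.
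- It is closed. If breakpoints merged in a limit, the limit function would have too few sign changes.

The claim follows by connectedness.

Let $\pi_1$ be the smallest weight. The masses $+\pi_1,-\pi_2,+\pi_2,\dots,-\pi_\tau,+\pi_\tau,-\pi_1$ have $N$ nonzero partial sums, which alternate in sign. Place the masses at the $2\tau$ endpoints of the steps of a function with these heights. Integration by parts gives $a_l,b_l\in[0,1]$ with $a_1=0$, $b_1=1$ and
$$\sum_l\pi_la_l^k=\sum_l\pi_lb_l^k\qquad\text{for }0\le k\le N-1.$$

Take $m$ conditionally independent bits, with mean $\frac12+\delta a_l/4$ in group 1 and $\frac12+\delta b_l/4$ in group 2. Let $\bar x$ be the fraction of ones, put $\omega=\varepsilon^{1/N}$, and let
$$f=\tfrac12+\tfrac12\sin\big(4\omega(\bar x-\tfrac12)/\delta\big).$$
If a fraction $t$ of the bits is left free, the left side of (1) is at most
$$\tfrac12\Big|\sum_l\pi_l\big(e^{i\omega ta_l}-e^{i\omega tb_l}\big)\Big|+O\Big(\frac1{\delta\sqrt m}\Big)\le\frac{\omega^N}{N!}+O\Big(\frac1{\delta\sqrt m}\Big).$$
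So $f$ is $\varepsilon$-fair for large $m$. Its unfairness in state 1 tends to $\frac12\sin\omega>\omega/3$. ∎

**Proposition 2.** *For every $\pi$, some model has a fair classifier whose form $F$ is nonzero on a tuple of $\binom\tau2$ bias vectors. The quadratic dependence on $\tau$ in Theorem 1 is therefore necessary.*

*Proof.* The forms $g_k=\sum_l\pi_ly_l^k$, $k\ge1$, obey the recurrence with characteristic polynomial $\prod_l(t-y_l)$. Their ideal is thus generated by $g_1,\dots,g_\tau$. Since the weights are positive, a Vandermonde argument shows that its only complex zero is the origin. The ideal is then a complete intersection, and the quotient has Hilbert series $\prod_{k\le\tau}\frac{1-t^k}{1-t}$. So there is a nonzero functional $\varphi$ on forms of degree $m=\binom\tau2$ that vanishes on the ideal.

Take $m$ attributes with $\tau+1$ values. Let $p_{l,1}=r$ be uniform and $p_{l,2}=r+v_l$, where the $v_l$ are small, linearly independent zero-sum vectors. Let $A$ be the linear map with $Ar=0$ and $Av_l=y_l$. Put $F_0(q)=\varphi(\prod_jAq_j)$.

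Suppose $k\ge1$ attributes are left free. The average of $F_0$ over $L$ is zero in group 1. In group 2 it is $\varphi$ applied to a multiple of $g_k$, so it is also zero. Adding a small multiple of $F_0$ to the constant classifier $\frac12$ proves the claim. ∎

### 6.2 The Hypotheses

No hypothesis of Theorem 2 can be dropped.

**Generic weights.** If $\beta=0$, two disjoint nonempty sets $B_1,B_2$ of latent states have equal mass. Give each bit the mean $\frac12+\frac\delta4\mathbf 1[l\in B_s]$. After averaging over $L$, no interventional law depends on $s$, so every classifier $f(x)$ is fair. A threshold on the number of ones has within-state unfairness tending to 1.

**The term $\delta$.** Take one bit, with mean $\frac12$ in group 1 and $\frac12+\delta e_l/8$ in group 2, where $\sum_l\pi_le_l=0$ and $\max_l|e_l|=1$. Outputting the bit is fair, yet has unfairness $\delta/8$ in some state.

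**Blocks.** Weak tables on a general DAG do not suffice. Let $\tau=2$ and take two large layers of attributes. Each attribute in the first layer holds a bit that depends weakly on $S$, together with a uniform key in $\mathbb Z_K$. Each attribute in the second holds a bit that depends weakly on $L$, together with the sum of all keys.

The classifier rejects if any sum is wrong. Otherwise it estimates $s$ from the first layer and $l$ from the second. It accepts with probability $\pi_2$ if both estimates are 1, with probability $\pi_1$ if both are 2, and never otherwise.

If the first layer is entirely fixed, $S$ has no effect. If the second is entirely free, both groups are accepted at rate $\pi_1\pi_2+o(1)$. In every other case the sums are correct with probability at most $1/K$. So the classifier is $(1/K+o(1))$-fair, while its unfairness in state 1 tends to $\pi_2$.

## 7 Related Work

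Salimi et al. [2] introduced justifiable fairness. Under faithfulness, they showed that it is equivalent to every causal path from $S$ to the decision passing through an admissible attribute [2, Theorem 3.5]. Later repair methods [3, 4] build on this condition. A designer can, however, cancel effects deliberately, as Kilbertus et al. [9] do for proxy discrimination, and faithfulness then fails. Our results cover these unfaithful classifiers. Example 3.2 of [2] shows that interventional fairness can hide unfairness given an unobserved uniform bit, and Theorem 2 gives conditions under which this cannot happen. To our knowledge, the optimal risk under justifiable fairness in the latent setting of [1] had not been determined.

Kusner et al. [10] predict from inferred latent attributes to obtain counterfactual fairness. Nilforoshan et al. [11] give the closest impossibility result: counterfactual and path-specific constraints can force a lottery. They also construct optimal policies by linear programs over the full covariate domain. Justifiable fairness constrains only interventional averages, and its cost ranges from nothing to the entire signal. Kearns et al. [12] study violations hidden in subgroups defined by observed attributes. Recent work treats partially known graphs [13] and unobserved deserved decisions [14].

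Several of our tools have precedents. Garsia [15] and Friedman and Littman [16] showed that mean-value equations for finitely supported positive measures have polynomial solutions. Theorem 1 is a signed, multilinear counterpart, and Proposition 2 follows the algebraic viewpoint of that literature. Products over cuts appear in zonotopal algebra [17]. The exponent $1/(2\tau-1)$ is familiar from moment comparison for finite mixtures [18, 19], where Wu and Yang also use Newton interpolation. Scores orthogonal to nuisance directions go back to Neyman [20]. The recoding of a single block in Theorem 4(a) is the null-space construction used for perfect privacy [21].

## 8 Conclusion

With generic latent weights and individually weak blocks, justifiable fairness on the observed attributes nearly implies fairness given the missing one. The usable part of each block is then its signal modulo its bias space, and ProjPre retains exactly that part. Whether a latent attribute can be used fairly is thus a separate question from whether it can be identified.

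The results hold at the population level, and our constants $C_\tau$ are exponential in $\tau^2$. For strong blocks, Theorems 1 and 4(a) still apply, but we do not give a formula for the optimal risk.

## References

1. Y. Zheng, Y. Jiang, K.-L. Tan. Fair data pre-processing with imperfect attribute space. arXiv:2603.26456, 2026.
2. B. Salimi, L. Rodriguez, B. Howe, D. Suciu. Interventional fairness: causal database repair for algorithmic fairness. SIGMOD, 2019. Numbering follows arXiv:1902.08283.
3. A. Pirhadi et al. OTClean: data cleaning for conditional independence violations using optimal transport. SIGMOD, 2024.
4. Y. Zheng, Y. Jiang, K.-L. Tan. CausalPre: scalable and effective data pre-processing for causal fairness. Preprint, 2025.
5. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. Ann. Statist. 37, 2009.
6. A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab. Theory Related Fields 74, 1987.
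7. F. Götze, A. Yu. Zaitsev. Multidimensional Hungarian construction for vectors with almost Gaussian smooth distributions. arXiv:1402.1420.
8. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3, 1975.
9. N. Kilbertus et al. Avoiding discrimination through causal reasoning. NeurIPS, 2017.
10. M. Kusner, J. Loftus, C. Russell, R. Silva. Counterfactual fairness. NeurIPS, 2017.
11. H. Nilforoshan, J. Gaebler, R. Shroff, S. Goel. Causal conceptions of fairness and their consequences. ICML, 2022.
12. M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.
13. Y. Chikahara. Fairness under graph uncertainty. arXiv:2602.23611, 2026.
14. P. Zhang, N. Ying, W. Miao. Identifying the desert decision rule to assess and achieve fairness. arXiv:2603.28462, 2026.
15. A. Garsia. A note on the mean value property. Trans. Amer. Math. Soc. 102, 1962.
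16. A. Friedman, W. Littman. Functions satisfying the mean value property. Trans. Amer. Math. Soc. 102, 1962.
17. O. Holtz, A. Ron. Zonotopal algebra. Adv. Math. 227, 2011.
18. P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist. 46, 2018.
19. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 2020.
20. J. Neyman. Optimal asymptotic tests of composite statistical hypotheses. In Probability and Statistics: The Harald Cramér Volume, 1959.
21. F. Calmon, A. Makhdoumi, M. Médard. Fundamental limits of perfect privacy. ISIT, 2015.
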